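# Beyond a Single Edge: Identifying Heterogeneous Direct Effects in Confounded Linear Networks from Quadratically Many Gaussian Variance Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal effects vary across observations, the average effect along a path is not the product of the average effects on its edges. Average total effects then fail to determine average direct effects. We study what variance shifts identify in a linear acyclic network whose intercepts and edge weights are random and arbitrarily dependent, with finite moments of all orders. The variables lie in $\ell+1$ known layers, and environments change only the variances of independent Gaussian disturbances. Suppose these variances form a *cascade*: they are unknown polynomials in one unknown scalar index, with degree equal to the layer number in the first $\ell$ layers and at most $\ell$ in the last. We prove that $k\ell^2+1$ environments then identify all joint moments up to order $k$ of the weights entering each variable, however many variables there are. Already $\ell^2+1$ environments identify every average path-specific effect, and $2\ell^2+1$ identify the graph without faithfulness. For direct-effect moments, the count is optimal within a factor of four among designs in general position. Structure in the design is essential: almost every variance design needs at least $2^\ell$ environments to identify the average direct effects. For completely unrestricted designs, our lower bound is only linear in $\ell$.

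## 1 Introduction

When a metal price rises and a producer's stock follows, how much of the response is direct, and how much passes through exchange rates, sector indices and suppliers? All of these variables react to unobserved news. The strength of each link also changes from day to day, possibly with the same news.

Anonymous (2026) treats one such link. Two environments that differ in the variance of the treatment disturbance identify the mean and second moment of a confounded random slope, and these moments bound its positive and negative parts. For networks with *fixed* coefficients, three environments generically identify every edge (Rothenhäusler et al., 2015). Neither argument covers a network of random slopes. The first delivers total effects. The second converts total effects into direct effects by inverting a matrix, and inversion does not commute with averaging.

The missing quantities are joint moments of slopes along paths, and the number of paths can grow exponentially with depth. This suggests that exponentially many environments are needed. We show that this is true of almost every design, but that suitably chosen variance shifts need only quadratically many.

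**Contributions.** Throughout, the network is linear with $\ell+1$ known layers, the shifted disturbances are independent Gaussians, and the latent coefficients have a stable joint law with finite moments.

**First, identification at quadratic cost.** Under a cascade, $k\ell^2+1$ environments identify the joint moments up to order $k$ of the direct effects on each variable (Theorem 1). They also identify all average path-specific effects. With $k\ge2$ they identify the graph, and for bounded weights they determine each signed effect to within $O(1/k)$ (Corollary 2). The count does not depend on the widths of the layers.

**Second, identification from one volatility factor.** If all variances are affine in one index, and strictly increasing in it in the first $\ell$ layers, then $k(2^\ell-1)+1$ environments identify the same direct-effect moments (Theorem 3).

**Third, lower bounds.** For $k$-th moments of direct effects, designs in general position need more than $k\ell^2/4$ environments. Almost every design needs exponentially many, and every design needs more than $k\ell/2$ (Theorem 4). As a benchmark, deterministic mean shifts need more environments than the product of the first $\ell$ layer widths, even for averages (Proposition 5).

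## 2 Motivation: One Mediator

Consider
$$X_1=A_1+\sqrt t\,\eta_1,\qquad X_2=A_2+aX_1+t\,\eta_2,\qquad X_3=A_3+cX_1+bX_2 .$$
The vector $(A_1,A_2,A_3,a,b,c)$ has an arbitrary law with finite moments. The disturbances are independent standard Gaussians, independent of that vector, and $t>0$ indexes the environment.

The moment $\mathbb E[X_1X_3]$ is affine in $t$, with slope $\mathbb E[c+ab]$. Subtracting $\mathbb E[a]\mathbb E[b]$ from this slope misses the direct effect by $\mathrm{Cov}(a,b)$. However, $\mathbb E[X_1X_2^2X_3]$ is a polynomial of degree at most three in $t$, with cubic coefficient $\mathbb E[c+3ab]$. Writing $[t^n]$ for a coefficient,
$$\mathbb E[c]=\tfrac32\,[t]\,\mathbb E[X_1X_3]-\tfrac12\,[t^3]\,\mathbb E[X_1X_2^2X_3].$$
Four environments therefore separate the direct effect from the mediated one. The formula works because the mediator's own variance grows faster than the variance it inherits. Theorem 1 uses this ordering of growth rates at every depth.

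## 3 Problem Setup and Model

**Notation.** The variables $X_1,\dots,X_d$ are partitioned into nonempty layers $V_1,\dots,V_{\ell+1}$, with $\ell\ge1$. Let $h(j)$ be the layer of $j$. An edge may run from any layer to any later layer. The layers are known, but the edges are not.

**Structural assignments.** In environment $e\in\{1,\dots,K\}$,
$$X_j=A_j+\sum_{i:\,h(i)<h(j)}B_{ji}X_i+\sqrt{\lambda_{ej}}\,\eta_j. \tag{1}$$
Write $\omega=(A,B)$, and let $B_j$ be the vector of weights entering $X_j$.

**Assumption 1** (Stable latent mechanism). *The law of $\omega$ is the same in every environment.*

**Assumption 2** (Gaussian disturbances). *$\eta\sim N(0,I_d)$ is independent of $\omega$.*

**Assumption 3** (Environmental exclusion). *The environment acts only through the deterministic variances $\lambda_{ej}\ge0$.*

**Assumption 4** (Finite moments). *All moments of $\omega$ are finite.*

The dependence within $\omega$ is unrestricted, so a latent variable may affect every intercept and every weight. Any noise that is stable across environments, Gaussian or not, is part of $A$.

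**Designs.** A design is the array $(\lambda_{ej})$. We consider two types. In both, $\lambda_{ej}=\lambda_j(t_e)$ for distinct numbers $t_1,\dots,t_K$ and polynomials $\lambda_j$ that are nonnegative for large $t$.

- In a *cascade*, $\deg\lambda_j=h(j)$ when $h(j)\le\ell$, and $\deg\lambda_j\le\ell$ in the last layer.
- In a *common-factor design*, $\deg\lambda_j=1$ when $h(j)\le\ell$, and $\deg\lambda_j\le1$ in the last layer.

The last layer need not be shifted. The simplest cascade is $\lambda_j(t)=t^{h(j)}$ in the first $\ell$ layers.

**Causal targets.** The direct effect of $i$ on $j$ is $B_{ji}$. Its signed effects are $P_{ji}=\mathbb E[(B_{ji})_+]$ and $N_{ji}=\mathbb E[(-B_{ji})_+]$. The causal graph has an edge $i\to j$ when $\Pr(B_{ji}\ne0)>0$. The effect specific to a path $j_1\to\dots\to j_p\to y$ is the product $B_{j_2j_1}\cdots B_{yj_p}$.

**Observable information.** We observe the law of $X$ in each environment. The type of design is known, but neither the $t_e$ nor the polynomials are. A target is identified if it takes the same value in all models with that type of design that produce the observed laws.

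## 4 Identification Theory

Assumptions 1–4 are in force throughout. Appendix A proves the positive results, and Appendix B proves the lower bounds.

**Theorem 1** (Identification from a cascade). *Let $k\ge1$, and suppose the design is a cascade with $K\ge k\ell^2+1$. Then:*

- *(C1) For every variable $y$, all joint moments of $B_y$ of order at most $k$ are identified.*
- *(C2) The mean of every path-specific effect is identified.*

**Why a cascade works.** Each observed moment is a polynomial in $t$, so finitely many environments determine it at arbitrarily large $t$. There, each variable is dominated by its own disturbance. After rescaling, the regressors of $y$ are a small perturbation of independent standard Gaussians.

To extract $k$-th moments, we need this perturbation only to order $k(\ell-1)$ in $t^{-1/2}$. Up to that order, its coefficients are polynomials of degree $O(k\ell)$. They are determined by observed moments of degree $O(k\ell)$, which in turn have degree $O(k\ell^2)$ in $t$.

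**Corollary 2** (Graph and signed effects). *Suppose the design is a cascade with $K\ge k\ell^2+1$.*

- *If $k\ge2$, the causal graph is identified.*
- *If $k\ge1$, then among models with $|B_{ji}|\le M$, the identified sets for $P_{ji}$ and $N_{ji}$ have diameter at most $2M/(\pi k)$.*
- *With infinitely many cascade environments, the law of a bounded $B_y$ is identified, including each probability $\Pr(B_{yi}<0)$.*

An edge is detected even when its positive and negative effects cancel exactly.

**Unknown layers.** An experimenter who knows only that the graph is acyclic can find the layers in a first round of $d+1$ environments. Take a baseline and, for each $i$, raise only $\lambda_i$. With $T=(I-B)^{-1}$, the variance of $X_j$ then rises exactly when $\mathbb E[T_{ji}^2]>0$. We have
$$T-I=\sum_{n\ge1}B^n,\qquad B=\sum_{n\ge1}(-1)^{n-1}(T-I)^n,$$
so the resulting graph has the same transitive closure as the causal graph. Layering by longest paths makes $\ell$ the length of the longest directed path. A cascade can then be run in a second round.

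**One volatility factor.** Observational regimes may instead move all variances together. This also identifies the direct effects, with a count that doubles at each layer.

**Theorem 3** (Identification from a common factor). *Let $k\ge1$. Under a common-factor design with $K\ge k(2^\ell-1)+1$, conclusion (C1) holds.*

**How many environments are necessary?** Choose one variable from each layer, and relabel them $1,\dots,\ell+1$ in layer order. Call a design *in general position* if, for each $i\le\ell$, the vectors $(\lambda_{e1},\dots,\lambda_{ei})$ of any $i+1$ or fewer environments are affinely independent. Every cascade has this property, by the Vandermonde determinant. So does almost every design.

**Theorem 4** (Lower bounds). *Let $k\ge1$ and $r=\lceil k/2\rceil$. The moment $\mathbb E[B_{\ell+1,1}^k]$ is not identified, even with all variances known, in each of the following cases:*

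- *(L1) The design is in general position and $K\le r\,\ell(\ell+1)/2$.*
- *(L2) $K<(r+1)^\ell$, and the design lies outside a set of Lebesgue measure zero.*
- *(L3) $K\le r\ell$.*
- *(L4) $K$ is arbitrary, and every environment leaves at least one of the variables $1,\dots,\ell$ at a fixed baseline variance.*

*In each case, two smooth, compactly supported densities of $\omega$ produce the same observed laws and different values of this moment. For odd $k$, the two values can have opposite signs.*

Theorem 1 and (L1) show that the optimal count among designs in general position is $\Theta(k\ell^2)$, with upper and lower bounds within a factor of four. By (L4), shifting one variable at a time cannot identify the sign of every average direct effect once $\ell\ge2$.

**Relation to mean-shift instruments.** Suppose instead that the variances are constant, and that environment $e$ adds a known constant $\zeta_{ej}$ to equation $j$. Each variable then has its own valid instrument, with a first-stage coefficient of one.

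**Proposition 5** (Mean-shift benchmark). *For any mean-shift design with $K\le|V_1|\cdots|V_\ell|$, the sign of some average direct effect is not identified.*

For ten layers of ten variables followed by an outcome, mean shifts need more than $10^{10}$ environments. A cascade needs at most 101.

## 5 Related Work

**Identification from environmental variation.** The use of variance shifts goes back to Rigobon (2003) and Lewbel (2012). Rothenhäusler et al. (2015) and Zou et al. (2026) identify confounded networks with fixed coefficients. Kivva et al. (2025) use higher moments to identify a single fixed effect.

Our starting point is Anonymous (2026), whose model has one random slope and no shift in the outcome equation. That paper's moment result needs neither Gaussianity nor a third environment, so ours does not contain it. Theorem 1 instead covers every equation of a network and lets outcome variances shift too. Kolesár and Plagborg-Møller (2025) show that heteroskedasticity-based estimands are sensitive to linearity, which we retain.

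**Random coefficients and mediation.** Hermann and Holzmann (2023) identify coefficient moments from exogenous regressors with finite support. Masten (2018) identifies marginal coefficient distributions in two-equation systems using continuous instruments. Hoderlein et al. (2017) show that a random first stage can destroy identification in a triangular model. Glynn (2012) explains why products and differences of average effects fail under heterogeneity.

The signed effects are those studied by Kawakami and Tian (2026) and Anonymous (2026). We know of no earlier result that identifies all direct effects in a confounded network of dependent random slopes from a number of environments polynomial in its depth.

**Techniques.** Theorem 1 combines identification at infinity (Chamberlain, 1986), extrapolation in a noise variance (Cook and Stefanski, 1994), and a Gram–Charlier expansion. The spanning step in (L1) is Castelnuovo's classical argument for points in general position. Polynomial approximation of absolute moments, used in Corollary 2, is standard; see Cai and Low (2011).

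## 6 Limitations and Conclusion

A Gaussian variance cascade identifies heterogeneous direct and average path-specific effects in a confounded linear network. The number of environments is quadratic in the depth and independent of the width.

Three limitations remain. First, a cascade is a special design. It is most plausible when an experimenter injects the noise, and it requires the layers to be known or learned first. Second, the results concern population identification. The construction uses moments of degree up to $2k\ell^2$ and polynomial extrapolation, so it may be badly conditioned. We give no finite-sample guarantees or experiments. Third, the quadratic lower bound assumes general position. We have not ruled out degenerate designs whose cost lies between linear and quadratic in $\ell$.

## References

Anonymous (2026). Beyond average effects: Identifying signed causal effects under latent confounding via multi-environment variance shifts. Under review at ICLR 2027.

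T. T. Cai and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39(2).

G. Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32(2).

J. R. Cook and L. A. Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association* 89.

A. N. Glynn (2012). The product and difference fallacies for indirect effects. *American Journal of Political Science* 56(1).

P. Hermann and H. Holzmann (2023). Bounded support in linear random coefficient models: Identification and variable selection. arXiv:2107.03245.

S. Hoderlein, H. Holzmann and A. Meister (2017). The triangular model with random coefficients. *Journal of Econometrics* 201(1).

Y. Kawakami and J. Tian (2026). Measures for assessing causal effect heterogeneity unexplained by covariates. arXiv:2602.08647.

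Y. Kivva, S. Akbari, S. Salehkaleybar and N. Kiyavash (2025). Causal effect identification in heterogeneous environments from higher-order moments. *UAI*.

M. Kolesár and M. Plagborg-Møller (2025). Dynamic causal effects in a nonlinear world: The good, the bad, and the ugly. arXiv:2411.10415.

A. Lewbel (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business & Economic Statistics* 30(1).

M. A. Masten (2018). Random coefficients on endogenous variables in simultaneous equations models. *Review of Economic Studies* 85(2).

R. Rigobon (2003). Identification through heteroskedasticity. *Review of Economics and Statistics* 85(4).

D. Rothenhäusler, C. Heinze, J. Peters and N. Meinshausen (2015). backShift: Learning causal cyclic graphs from unknown shift interventions. *NeurIPS*.

J. Zou, W. Li and W. Lin (2026). Using heteroscedasticity for causal discovery under hidden confounding. arXiv:2610.21219.

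## A Proofs of the Identification Results

### A.1 Moments as polynomials in the index

Let $T=(I-B)^{-1}$, $L=TA$ and $\Lambda_e=\mathrm{diag}(\lambda_{ej})_j$. The reduced form is
$$X=L+T\Lambda_e^{1/2}\eta. \tag{2}$$
Here $T_{jj}=1$, and an off-diagonal entry $T_{ji}$ vanishes unless $h(i)<h(j)$.

Fix $j_0\in V_1$. The observed variance of $X_{j_0}$ is $\mathrm{Var}(A_{j_0})+\lambda_{j_0}(t_e)$, an increasing affine function of $t_e$. Both types of design are preserved by such a change of index. We may therefore take $t_e$ to be this observed variance.

Write $\mathbb E_t$ for expectation under the variances $\lambda_j(t)$, and put $m_\beta(t)=\mathbb E_t[X^\beta]$ for a multi-index $\beta$.

**Lemma A.1.** *Put $a_j=\min\{h(j),\ell\}$ for a cascade, and $a_j=1$ for a common-factor design. Then $m_\beta$ is a polynomial of degree at most $\frac12\sum_ja_j\beta_j$. It is identified whenever $\sum_ja_j\beta_j\le2K-2$.*

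*Proof.* Expand $X^\beta$ using (2). Each factor $X_j$ contributes either $L_j$ or a term $T_{ji}\sqrt{\lambda_i}\,\eta_i$ with $\deg\lambda_i\le a_j$. A product has zero expectation unless every $\eta_i$ occurs an even number of times. This gives the degree bound. A polynomial of degree at most $K-1$ is determined by its values at $K$ points. □

We use two further facts. Expectations of formal power series are taken coefficientwise. Every coefficient below is a polynomial in $\omega$, so it is integrable. Also, a polynomial in the span of finitely many monomials is determined by its integrals against those monomials under a nondegenerate Gaussian law, because their Gram matrix is positive definite.

### A.2 Proof of Theorem 1

**1. Rescaling.** For $h(j)\le\ell$, let $\theta_j>0$ be the leading coefficient of $\lambda_j$. By (2),
$$\mathbb E_t[X_j^2]=\mathbb E[L_j^2]+\lambda_j(t)+\sum_{h(i)<h(j)}\mathbb E[T_{ji}^2]\,\lambda_i(t).$$
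So $\theta_j$ is the coefficient of $t^{h(j)}$. It is identified, since $K-1\ge\ell$.

Fix $y$ with $h(y)\ge2$, and let $J=\{j:h(j)<h(y)\}$. Put
$$t=\epsilon^{-2},\qquad Z_j=\epsilon^{h(j)}X_j/\sqrt{\theta_j}\quad(j\in J),\qquad \tilde Y=\epsilon^\ell X_y .$$
Then $Z_j=\mu_j(Z)+\sqrt{v_j}\,\eta_j$ and $\tilde Y=\mu_y(Z)+\sqrt{v_y}\,\eta_y$, where
$$\mu_j(z)=\theta_j^{-1/2}\Big(\epsilon^{h(j)}A_j+\sum_{h(i)<h(j)}\epsilon^{h(j)-h(i)}\sqrt{\theta_i}\,B_{ji}z_i\Big),$$
$$\mu_y(z)=\epsilon^\ell A_y+\sum_{i\in J}\epsilon^{\ell-h(i)}\sqrt{\theta_i}\,B_{yi}z_i .$$
The variances $v_j=\epsilon^{2h(j)}\lambda_j(\epsilon^{-2})/\theta_j$ and $v_y=\epsilon^{2\ell}\lambda_y(\epsilon^{-2})$ are deterministic polynomials in $\epsilon$. For $j\in J$ we have $v_j=1+O(\epsilon^2)$.

**2. A degree bound.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^J$. Given $\omega$, the density $R(z,\epsilon)$ of $Z$ relative to $\gamma$ satisfies
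$$\log R=\sum_{j\in J}\Big[-\tfrac12\log v_j+\tfrac12(1-v_j^{-1})z_j^2+v_j^{-1}z_j\mu_j-\tfrac12v_j^{-1}\mu_j^2\Big]. \tag{3}$$
This vanishes at $\epsilon=0$.

Give $z_j$ weight $h(j)$. The coefficient of $\epsilon$ in (3) comes only from the terms $z_j\mu_j$, and it has weighted degree at most $2\ell-1$. Every later coefficient is at most quadratic in $z$, so it has weighted degree at most $2\ell\le2(2\ell-1)$. Exponentiating shows that $[\epsilon^n]R$ has weighted degree at most $n(2\ell-1)$.

Define the formal series
$$G(z,u,\epsilon)=e^{v_yu^2/2}\,\mathbb E\big[R(z,\epsilon)\,e^{u\mu_y(z)}\big]=\sum_{q,n\ge0}G_{q,n}(z)\,\frac{u^q}{q!}\,\epsilon^n .$$
Each $G_{q,n}$ is a polynomial of weighted degree at most $q\ell+n(2\ell-1)$.

**3. Identifying the expansion.** For every multi-index $\beta$ on $J$,
$$\int z^\beta G_{q,n}(z)\,d\gamma(z)=[\epsilon^n]\,\mathbb E_t[Z^\beta\tilde Y^q]. \tag{4}$$
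To verify this, fix $\omega$. The conditional $q$-th moment of $\tilde Y$ given $Z=z$ is
$$p_q(z,\epsilon)=q!\,[u^q]\,e^{u\mu_y+v_yu^2/2}.$$
Hence $\mathbb E_t[Z^\beta\tilde Y^q\mid\omega]=\int z^\beta p_qR\,d\gamma$. The Gaussian law $R\,d\gamma$ has parameters that are smooth in $\epsilon$, and it is nondegenerate at $\epsilon=0$. We may therefore differentiate under the integral. The conditional moment is a polynomial in $(\epsilon,\omega)$, so averaging its coefficients over $\omega$ gives (4).

Now let $q\le k$ and $n\le k(\ell-1)$. Then $G_{q,n}$ has weighted degree at most
$$D=k\ell+k(\ell-1)(2\ell-1).$$
For $z^\beta$ of weighted degree at most $D$, the right side of (4) is determined by the $\theta_j$ and by the polynomial $\mathbb E_t[X_J^\beta X_y^q]$. That moment has weight at most
$$D+k\ell=k(2\ell^2-\ell+1)\le2k\ell^2\le2K-2,$$
so Lemma A.1 identifies it. By (4), $G_{q,n}$ is identified. Thus $G$ is identified modulo $u^{k+1}$ and $\epsilon^{k(\ell-1)+1}$.

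**4. Direct effects.** Fix $x\in\mathbb R^J$, and substitute $z_j=\epsilon^{h(j)-1}x_j/\sqrt{\theta_j}$. Then
$$\mu_y=\epsilon^{\ell-1}(B_y\cdot x+\epsilon A_y).$$
The series $G(0,u,\epsilon)$ has constant term one, so we may divide by it. With $w=u\epsilon^{\ell-1}$,
$$\frac{G(z,u,\epsilon)}{G(0,u,\epsilon)}=\frac{\mathbb E\big[R(z,\epsilon)\,e^{w(B_y\cdot x+\epsilon A_y)}\big]}{\mathbb E\big[R(0,\epsilon)\,e^{w\epsilon A_y}\big]}. \tag{5}$$
The unknown outcome variance has cancelled. Substitution and division both preserve the truncation from step 3.

The right side of (5) is a power series in $(w,\epsilon)$ that equals $\mathbb E[e^{wB_y\cdot x}]$ at $\epsilon=0$. Therefore the coefficient of $u^q\epsilon^{q(\ell-1)}$ in (5) is
$$\mathbb E[(B_y\cdot x)^q]/q!.$$
For $q\le k$, this coefficient lies within the identified range. Since $x$ is arbitrary, (C1) follows.

**5. Path-specific effects.** For a path $j_1\to\dots\to j_p\to y$, we claim that
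$$[z_{j_1}z_{j_2}^2\cdots z_{j_p}^2]\;G_{1,\,\ell-h(j_1)}=\sqrt{\theta_{j_1}}\;\mathbb E[B_{j_2j_1}\cdots B_{yj_p}]. \tag{6}$$
The left side is identified by step 3, since $\ell-h(j_1)\le\ell-1$. So (6) implies (C2).

The polynomial $G_{1,n}$ is $[\epsilon^n]\,\mathbb E[\mu_ye^{\log R}]$. Each contribution is a product of one term of $\mu_y$ and some terms of (3). Represent these terms as edges of a multigraph, with $j\in J$ at height $h(j)$, a vertex $y$ at height $\ell$, and a ground vertex at height zero:

- A term of (3) containing $z_iz_j$ joins $i$ to $j$. It is a loop if $i=j$.
- A term of (3) containing only the factor $z_i$ joins $i$ to the ground.
- A term of $\mu_y$ joins $y$ to $i$ if it contains $z_i$, and to the ground otherwise.

Call the exponent of $\epsilon$ the cost of a term. Every term of (3), including those free of $z$, has positive cost. By inspection, every edge costs at least the height difference of its endpoints. Away from the ground, equality holds only for
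$$\epsilon^{h(j)-h(i)}\sqrt{\theta_i/\theta_j}\,B_{ji}z_iz_j\qquad\text{and}\qquad\epsilon^{\ell-h(i)}\sqrt{\theta_i}\,B_{yi}z_i .$$

In a contribution to (6), the vertices $j_1$ and $y$ have degree one, and $j_2,\dots,j_p$ have degree two. Follow the path that starts at $y$ until it reaches $j_1$ or the ground. Reaching the ground costs at least $\ell$, which is too much. Reaching $j_1$ costs at least $\ell-h(j_1)$, which is the entire allowed cost.

Consequently there are no other terms, the path visits all its vertices in order of height, and each edge is one of the two displayed types. Exactly one product qualifies. Its factors of $\theta$ telescope to $\sqrt{\theta_{j_1}}$, proving (6). □

### A.3 Proof of Corollary 2

The edge $i\to j$ is present exactly when $\mathbb E[B_{ji}^2]>0$, which proves the first claim.

On $[-1,1]$, the Chebyshev expansion of the absolute value is
$$|x|=\frac2\pi-\frac4\pi\sum_{n\ge1}\frac{(-1)^n}{4n^2-1}\cos(2n\arccos x).$$
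Truncation at $n=\lfloor k/2\rfloor$ gives a polynomial of degree at most $k$. Its uniform error is at most $2/\{\pi(2\lfloor k/2\rfloor+1)\}\le2/(\pi k)$. Two laws on $[-M,M]$ with the same first $k$ moments therefore have absolute means within $4M/(\pi k)$ of each other. The signed effects equal $(\mathbb E|B_{ji}|\pm\mathbb E B_{ji})/2$, which gives the second claim.

With infinitely many environments, all moments of $B_y$ are identified, and a compactly supported law is determined by its moments. □

### A.4 Proof of Theorem 3

Let $\theta_j$ be the coefficient of $t$ in $\lambda_j$, and let $X^\circ$ solve
$$X_j^\circ=B_j\cdot X^\circ+\sqrt{\theta_j}\,\eta_j .$$
By (2), $t^{-|\beta|/2}m_\beta(t)\to\mathbb E[(X^\circ)^\beta]$ as $t\to\infty$. Lemma A.1 therefore identifies all moments of $X^\circ$ of order at most $D_0=2k(2^\ell-1)$.

For $1\le s\le\ell$, put $D_s=k(2^{\ell+1-s}-1)$. Then $D_\ell=k$ and $D_0=2D_1$. For $s\ge2$ we have $D_{s-1}=2D_s+k$.

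Write $x^{\le s}$ for the coordinates in the first $s$ layers. For a polynomial $f$ in the later coordinates, define the formal series
$$H_s[f](x^{\le s})=\mathbb E\Big[R_s(x^{\le s})\;\mathbb E\big\{f(X^\circ)\mid (X^\circ)^{\le s}=x^{\le s},\,\omega\big\}\Big],$$
where
$$R_s=\prod_{h(j)\le s}\exp\Big\{\frac{x_j(B_j\cdot x)}{\theta_j}-\frac{(B_j\cdot x)^2}{2\theta_j}\Big\}.$$
In particular, $H_0[f]=\mathbb E f(X^\circ)$.

We show by induction on $s$ that the terms of $H_s[f]$ of degree at most $k$ are identified whenever $\deg f\le D_s$. The case $s=0$ was established above. Assume the claim for $s-1$. For $j\in V_s$, the identity $\theta_j=H_{s-1}[x_j^2](0)$ identifies $\theta_j$.

Expand $H_s[f]$ in monomials of $x^{\le s-1}$. In $R_s$, each factor from layer $s$ comes with a factor from an earlier layer. So the coefficient of a monomial of degree at most $k$ is a polynomial in $x_{V_s}$ of degree at most $k+D_s$. For $s=1$, its degree is at most $D_1$.

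Integrate this polynomial against $x_{V_s}^\beta$ under $N(0,\mathrm{diag}(\theta_j)_{j\in V_s})$. The layer-$s$ factor of $R_s$ is the conditional density of that layer relative to this Gaussian law. Hence the integral is the corresponding coefficient of $H_{s-1}[x_{V_s}^\beta f]$.

For $|\beta|$ up to the stated degree, $x_{V_s}^\beta f$ has degree at most $D_{s-1}$. These integrals are therefore identified, and they determine the polynomial. This completes the induction.

Finally, for $y\in V_{s+1}$,
$$\sum_qH_s[x_y^q](x)\,\frac{u^q}{q!}=e^{\theta_yu^2/2}\,\mathbb E\big[R_s(x)\,e^{uB_y\cdot x}\big].$$
This series is identified up to degree $k$ in $u$ and degree $k$ in $x$. Divide it by its value $e^{\theta_yu^2/2}$ at $x=0$. Since $R_s(0)=1$, the part of degree $q$ in both $u$ and $x$ is then $u^q\,\mathbb E[(B_y\cdot x)^q]/q!$. This proves (C1). □

## B Proofs of the Lower Bounds

### B.1 Constructing indistinguishable models

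The map $(A,B)\mapsto(L,T)$ is a polynomial bijection with a polynomial inverse. The pairs $g=(L,T)$ form a group under
$$(L,T)(L',T')=(L+TL',\,TT').$$
Allow both mean and variance shifts, and put
$$F_e(\xi)=\exp\Big(\mathrm i\,\xi\cdot\zeta_e-\tfrac12\sum_j\lambda_{ej}\xi_j^2\Big).$$
Given $g$, the characteristic function of $X$ in environment $e$ is
$$\chi_{e,\xi}(g)=e^{\mathrm i\xi\cdot L}F_e(T^\top\xi).$$

**Lemma B.1.** *Let $b(T)$ be a real polynomial. Let $\mathcal D=\sum_\nu p_\nu(\xi)\,\partial_T^\nu$ be a finite sum of derivatives in the free entries of $T$, with complex polynomial coefficients. Suppose that*

- *(i) $\mathcal D[F_e(T^\top\xi)]=0$ at $T=I$, for all $e$ and $\xi$;*
- *(ii) $\sum_\nu p_\nu(0)\,\partial_T^\nu b(I)\ne0$.*

*Then two smooth, compactly supported densities of $\omega$ give the same observed laws and different values of $\mathbb E[b]$. If $b$ takes both signs, these values can have opposite signs.*

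*Proof.* Define a differential operator with polynomial coefficients by
$$(\mathcal Uf)(g)=\sum_\nu p_\nu(-\mathrm i\,\partial_{L'})\,\partial_{T'}^\nu f(gg')\Big|_{g'=(0,I)} .$$
We have $\chi_{e,\xi}(gg')=e^{\mathrm i\xi\cdot L}\chi_{e,T^\top\xi}(g')$. Thus (i) implies that $\mathcal U\chi_{e,\xi}$ vanishes identically. By (ii), $\mathcal Ub$ is nonzero at $(0,I)$.

Choose a smooth bump function $\rho$ with $\int\rho\,\mathcal Ub\ne0$. Let $\sigma=\mathcal U^*\rho$, where $\mathcal U^*$ is the formal transpose. Integration by parts gives
$$\int\sigma\chi_{e,\xi}=0\quad\text{for all }e,\xi,\qquad\int\sigma b\ne0 .$$
Since $\overline{\chi_{e,\xi}}=\chi_{e,-\xi}$, we may replace $\sigma$ by its real or imaginary part and keep both properties. Taking $\xi=0$ gives $\int\sigma=0$.

Let $p$ be a smooth, compactly supported density that is positive on the support of $\sigma$. For small $c>0$, the functions $p\pm c\sigma$ are densities with the required properties. If $b$ takes both signs, choose $p$ with $\int pb=0$. □

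To construct such operators, note that $\partial/\partial T_{ij}$ acts on $F_e(T^\top\xi)$ as $\xi_i\partial_j$, where $\partial_j$ differentiates the $j$-th argument of $F_e$. In products, all factors of $\xi$ stand to the left of all derivatives.

On the chosen variables $1,\dots,\ell+1$, a monomial operator $\xi^\beta\partial^\alpha$ can thus be written as $p(\xi)\partial_T^\nu$ whenever each derivative $\partial_j$ can be matched to its own factor $\xi_i$ with $i>j$. The polynomial $p$ is the product of the unmatched factors. Matching greedily from the largest index succeeds if
$$\sum_{j\ge i}\alpha_j\le\sum_{j>i}\beta_j\qquad\text{for every }i. \tag{7}$$

### B.2 Proof of Theorem 4

Here $\zeta_e=0$. Take
$$b=B_{\ell+1,1}^k,\qquad \mathcal D_*=\prod_{j=1}^\ell\partial_{T_{j+1,j}}^k .$$
When the $T_{j+1,j}$ are the only nonzero off-diagonal entries, $B=I-T^{-1}$ gives $B_{\ell+1,1}=(-1)^{\ell+1}\prod_jT_{j+1,j}$. Hence $\mathcal D_*b(I)=\pm(k!)^\ell\ne0$. It suffices to find $\mathcal D$ that satisfies (i) and reduces to a nonzero multiple of $\mathcal D_*$ at $\xi=0$.

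**1. One-variable operators.** Write $k=2r-\delta$ with $\delta\in\{0,1\}$. In one variable, set $Q_0=\xi^\delta$ and $Q_a=\partial^{2a-\delta}$ for $a\ge1$. The Hermite formula gives
$$Q_ae^{-\lambda\xi^2/2}=\xi^\delta\big(c_a\lambda^a+O(\xi)\big)e^{-\lambda\xi^2/2}. \tag{8}$$
The expression in parentheses is a polynomial in $\xi$. The constants are $c_0=1$ and $c_a=(-1)^a(2a-1)!!$, all nonzero.

**2. A spanning criterion.** Define
$$\mathcal S=\Big\{\alpha\in\mathbb N_0^\ell:\ |\alpha|<r\ell,\ \ \sum_{j\ge i}\alpha_j\le r(\ell+1-i)\text{ for all }i\Big\}.$$
We show that a suitable $\mathcal D$ exists if the vectors $(\lambda_e^\alpha)_{e\le K}$, $\alpha\in\mathcal S$, span $\mathbb R^K$.

For $\alpha\in\mathcal S$, consider
$$\mathcal D_\alpha=(\xi_2\cdots\xi_{\ell+1})^k\prod_{j=1}^\ell Q^{(j)}_{\alpha_j},$$
where $Q^{(j)}$ acts in coordinate $j$. It is enough to check (7) at indices $i$ with $\alpha_i\ge1$. At such an index, (7) reads
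$$2\sum_{j\ge i}\alpha_j\le(k+\delta)(\ell+1-i),$$
which holds by the definition of $\mathcal S$. So $\mathcal D_\alpha$ has the form $p(\xi)\partial_T^\nu$. It has $2r\ell-2|\alpha|>0$ unmatched factors, so $p(0)=0$. The same product formula with $\alpha=(r,\dots,r)$ gives $\mathcal D_*$.

Choose $K$ indices in $\mathcal S$ whose vectors form a basis. Put $\Pi=(\xi_2\cdots\xi_{\ell+1})^k(\xi_1\cdots\xi_\ell)^\delta$. By (8),
$$\mathcal D_\alpha F_e=\Pi\,M_{e\alpha}(\xi)F_e,\qquad \mathcal D_*F_e=\Pi\,f_e(\xi)F_e .$$
Here $f$ is a polynomial vector, and $M$ is a $K\times K$ polynomial matrix with $M(0)$ invertible. Define
$$\mathcal D=(\det M)\,\mathcal D_*-\sum_\alpha\big(\mathrm{adj}(M)f\big)_\alpha\,\mathcal D_\alpha . \tag{9}$$
Since $M\,\mathrm{adj}(M)=(\det M)I$, this operator annihilates every $F_e$. At $\xi=0$ it equals $\det M(0)\,\mathcal D_*$, as required.

**3. Case (L1).** Fix an environment $e$. At most $r\ell(\ell+1)/2-1$ others remain. Split them into $r-1$ groups of size at most one and, for each $i=2,\dots,\ell$, $r$ groups of size at most $i$.

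For a group with size limit $i$, general position supplies an affine function of $(\lambda_1,\dots,\lambda_i)$ that vanishes on the group and equals one at $e$. The product of these $r\ell-1$ functions is the indicator of $e$ on the design. At most $r(\ell+1-i)$ of its factors involve a variable of index at least $i$, so all its monomials have exponents in $\mathcal S$. The spanning criterion holds.

**4. Case (L2).** The set $\mathcal S$ contains the $(r+1)^\ell-1$ indices in $\{0,\dots,r\}^\ell$ other than $(r,\dots,r)$. Their monomials are linearly independent functions. For $K<(r+1)^\ell$, some $K\times K$ minor of their evaluation matrix is therefore a nonzero polynomial in the design. The spanning criterion holds outside its zero set, which has measure zero.

**5. Cases (L3) and (L4).** In both cases, the environments split into $\ell$ groups such that $\lambda_{ej}$ takes at most $r$ values on group $j$. Add values if necessary to obtain exactly $r$ distinct ones.

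Apply the adjugate construction (9) in the single variable $\xi_j$, to $Q_0,\dots,Q_{r-1}$ and $Q_r=\partial_j^k$. By (8), the matrix at zero is a Vandermonde matrix with nonzero column multipliers. We obtain an operator
$$\Delta_j(\xi_j)\,\partial_j^k+\sum_{n<k}p_{jn}(\xi_j)\,\partial_j^n,\qquad\Delta_j(0)\ne0,$$
that annihilates $e^{-\lambda_{ej}\xi_j^2/2}$ for all $e$ in group $j$.

Each $F_e$ is a product of one-variable functions. It is therefore annihilated by
$$\mathcal D=\prod_{j=1}^\ell\Big(\Delta_j(\xi_j)\,\partial_{T_{j+1,j}}^k+\sum_{n<k}p_{jn}(\xi_j)\,\xi_{j+1}^{k-n}\,\partial_{T_{j+1,j}}^n\Big).$$
At $\xi=0$, this equals $\prod_j\Delta_j(0)\,\mathcal D_*$.

Lemma B.1 now applies in all four cases. For odd $k$, the polynomial $b$ takes both signs. □

### B.3 Proof of Proposition 5

The variances $\lambda_j$ are now constant, so $(\partial_j+\lambda_j\xi_j)F_e=\mathrm i\,\zeta_{ej}F_e$. Let $\mathbf j=(j_1,\dots,j_\ell)$ range over $V_1\times\dots\times V_\ell$. Since $K\le|V_1|\cdots|V_\ell|$, there is a nontrivial linear relation
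$$q_0+\sum_{\mathbf j}q_{\mathbf j}\,\zeta_{ej_1}\cdots\zeta_{ej_\ell}=0\qquad(e=1,\dots,K).$$
Some $q_{\mathbf j}$ must be nonzero. Call its index $\mathbf i=(i_1,\dots,i_\ell)$, and choose any $i_{\ell+1}\in V_{\ell+1}$. Define
$$\mathcal D=q_0\prod_{s=1}^\ell(\mathrm i\,\xi_{i_{s+1}})+\sum_{\mathbf j}q_{\mathbf j}\prod_{s=1}^\ell\big(\partial_{T_{i_{s+1},j_s}}+\lambda_{j_s}\xi_{j_s}\xi_{i_{s+1}}\big).$$
The linear relation gives condition (i) of Lemma B.1.

Take $b=B_{i_{\ell+1},i_1}$. It is a signed sum, over paths from $i_1$ to $i_{\ell+1}$, of products of entries of $T$. The edges $j_s\to i_{s+1}$ form such a path only when $\mathbf j=\mathbf i$. Thus the expression in condition (ii) equals $\pm q_{\mathbf i}\ne0$. Lemma B.1 gives two observationally equivalent models whose average direct effects have opposite signs. □
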